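\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Ball}{\mathcal B}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pr}{pr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{exmp}{Example}

\begin{document}

\begin{center}
{\LARGE\bfseries\sffamily Constraint verification for sampled linear systems:\\[2mm]
six states are tractable, seven are not}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
We study the bit complexity of bounding, to within $\epsilon$, the peak of a linear output between two sampling instants. For systems with at most six states and no eigenvalue in the open right half-plane, we give an algorithm that is polynomial in the length of the data and in $\log(1/\epsilon)$. With seven states the problem is NP-hard, even for asymptotically stable systems. In arbitrary dimension, the algorithm remains polynomial in the presence of arbitrary stiffness and two arbitrarily fast undamped oscillations. The number two is optimal unless $\mathrm P=\mathrm{NP}$.

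\section{Introduction and Problem Statement}

Let the system
\begin{equation}\label{eq:sys}
\dot x(t)=A\,x(t)+B\,u(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
be driven by an input that is held at the value $u_0$ during a sampling period $[0,\Delta t]$. Its state is required to stay in a polytope $\X$. This can fail although $x(0)$ and $x(\Delta t)$ both belong to $\X$. For each facet inequality $h^Tx\le 1$, one therefore has to solve the optimization problem (OP)
\begin{equation}\label{eq:OP}
f^\ast:=\max_{t\in[0,\Delta t]}f(t),\qquad
f(t):=h^T\Big(\exp(At)\,x_0+\int_0^t\exp(A\tau)\,\mathrm d\tau\,Bu_0\Big).
\end{equation}
As in \cite{SD}, a number $\overline f^\ast$ with $f^\ast\le\overline f^\ast\le f^\ast+\epsilon$ is called an \emph{$\epsilon$-optimal solution}. We assume that $A,B,x_0,u_0,h,\Delta t$ and $\epsilon\in(0,1)$ are rational, and denote their total binary length by $L$.

Schulze Darup \cite[Prop.~5]{SD} proves that an interval branch and bound method finds an $\epsilon$-optimal solution in finite time. The bound on the number of bisections in that proof grows like $1/\epsilon$. Later methods based on support functions \cite{WKBA} and on sums of squares \cite{HIM} are guaranteed to certify constraints that hold strictly. A better dependence on $\epsilon$ is available from the maximization of analytic functions by Taylor approximation \cite{KMRZ}, which for \eqref{eq:OP} takes time polynomial in $L+\|A\|\Delta t$. This is the best general bound we know of, and it is exponential in $L$ already for $n=2$. Regarding lower bounds, deciding nonnegativity of an output on an unbounded horizon is NP-hard when $n$ is part of the input \cite[Thm.~15]{BDJB}. The exact question whether $f$ attains a given value on a bounded interval is decidable subject to Schanuel's conjecture \cite{COW}.

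We replace $\|A\|\Delta t$ by two smaller quantities. With $\lambda$ ranging over the eigenvalues of $A$, put
\[
g:=\Delta t\,\max_\lambda\,\max\{0,\re\lambda\},\qquad
\omega(\lambda):=\frac{|\Imag\lambda|\,\Delta t}{1+|\re\lambda|\,\Delta t}.
\]
The number $g$ measures unstable growth. For a stable mode, $\omega(\lambda)$ measures how often it oscillates before it decays or the period ends. List the values $\omega(\lambda)$ for $\Imag\lambda>0$, with algebraic multiplicity, as $\omega_1\ge\omega_2\ge\dots$, and continue the list by zeros. We prove the following in Thms.~\ref{thm:main} and~\ref{thm:hard}.
\begin{itemize}
\item For all $n$, an $\epsilon$-optimal solution can be computed in time polynomial in $L+g+\omega_3$.
\item For $n\le6$, it can be computed in time polynomial in $L+g$.
\item For $n=7$, its computation is NP-hard, even if $A$ is Hurwitz (so that $g=\omega_4=0$).
\end{itemize}
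Thus, unless $\mathrm P=\mathrm{NP}$, one can replace neither $\omega_3$ by $\omega_4$ nor six by seven. We make no assumption on eigenvalue gaps, Jordan structure or the degeneracy of the maximum.

Section~\ref{sec:prelim} collects the results that we quote. The algorithm is developed and analyzed in Sect.~\ref{sec:main}. Section~\ref{sec:ex} contains examples, including the hard family, and Sect.~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

The closed Euclidean ball of radius $\rho$ about the origin is $\Ball_\rho$, and $\partial_v$ is the derivative along the vector $v$. For an interval $J$, we write $J^{(a)}$ for the concentric interval that is $a$ times as long. A set $S\subset\R^r$ is \emph{$w$-thin} if there is a $d\in\Z^r\setminus\{0\}$ with $d^T(k-k')\le w$ for all $k,k'\in S$. For subsets of a plane $\Pi=\{k\in\R^3\mid d^Tk=z\}$, with $d\in\Z^3$ primitive and $z\in\Z$, thinness refers to affine coordinates that identify $\Pi\cap\Z^3$ with $\Z^2$.

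\begin{thm}[Khinchine's flatness theorem, see \cite{KL}]\label{thm:flat}
There is an integer $w_0$ such that every compact convex subset of $\R^2$ or $\R^3$ without integer points is $w_0$-thin.
\end{thm}

\begin{thm}[\cite{BPR} for (a), \cite{KP} for (b)]\label{thm:tools}
Let $S$ be defined by a prenex first-order formula over the reals with a bounded number of variables, whose polynomials are rational and densely encoded. In time polynomial in the length of the formula, one can
\begin{enumerate}
\item[(a)] compute quantifier-free formulas for $S$ and for its connected components;
\item[(b)] if $S$ is convex, find an integer point in $S$ or establish that there is none.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:tools} yields two polynomial-time tests for such a set $S$, convex or not. First, we can decide whether $S$ is $w$-thin for a fixed integer $w$. Indeed, for each $j$, the real vectors $d$ with $d_j\ge1$ and $d^T(k-k')\le w$ for all $k,k'\in S$ form a convex set to which (b) applies. If $S$ is $w$-thin, we make $d$ primitive and obtain at most $w+1$ hyperplanes $d^Tk=z$, $z\in\Z$, that cover the integer points of $S$. Second, we can decide whether $S$ has an integer point on a given rational line. To do so, we parametrize the integer points of the line by $\Z$ and apply (b) to the components of the resulting subset of $\R$.

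\begin{thm}[\cite{MA}]\label{thm:MA}
Given natural numbers $\alpha,\beta,\gamma$ in binary, it is NP-complete to decide whether $\xi^2\equiv\alpha\pmod\beta$ has an integer solution with $0\le\xi\le\gamma$.
\end{thm}

\section{Rigorous Solution via Lattice Widths}\label{sec:main}

The idea is to index the peaks of the fastest oscillations by integers. The inequality $f(t)\ge c$ then asks for an integer point in a non-convex subset of $\R^2$ or $\R^3$. We cut this set into polynomially many pieces that obey a flatness theorem, up to a small loss in $c$.

We rescale time so that $\Delta t=1$, and set $\delta:=\epsilon/7$. Let $N:=L+g$ if $n\le6$, and $N:=L+g+\omega_3$ otherwise. In this section, ``polynomial'' and ``$\mathrm{poly}$'' refer to bounds $N^{O(1)}$ with absolute constants. An instance is called \emph{critical} if $n=6$ and $A$ has no real eigenvalue. All other instances satisfy $\omega_3\le N$.

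\begin{lem}\label{lem:modal}
In polynomial time, one can compute a function
\begin{equation}\label{eq:F}
F(t)=a_0+\sum_{j=1}^m a_j\,e^{\sigma_jt}\cos2\pi(\nu_jt+\phi_j)
\end{equation}
with rational parameters such that $|f-F|\le\delta$ on $[0,1]$. There is one term for each real eigenvalue and each conjugate pair of $A$, counted with multiplicity. The term belonging to $\lambda$ satisfies $a_j\ge0$, $\sigma_j\le g+1$ and $2\pi|\nu_j|\le(\omega(\lambda)+1)(1+|\sigma_j|)$.
\end{lem}

\begin{proof}
With $\tilde A=\left(\begin{smallmatrix}A&Bu_0\\0&0\end{smallmatrix}\right)$, we have $f(t)=(h^T,0)\exp(\tilde At)(x_0^T,1)^T$. Let $\boldsymbol\lambda=(0,\lambda_1,\dots,\lambda_n)$ list the eigenvalues of $\tilde A$. For $z\in\C^{n+1}$, put
\[
E(t,z):=\sum_{l=0}^n e_t[z_0,\dots,z_l]\prod_{j<l}(\tilde A-z_jI_{n+1}),
\]
where $e_t[\dots]$ denotes a divided difference of $w\mapsto e^{wt}$. Newton's interpolation formula gives $E(t,\boldsymbol\lambda)=\exp(\tilde At)$. By the Hermite--Genocchi formula, the divided differences are entire in $z$ and bounded by $e^{g+2}$ for $t\in[0,1]$ and $\|z-\boldsymbol\lambda\|_\infty\le2$ (see \cite{Higham} for both formulas). By Cauchy's estimate, $E(t,\cdot)$ has a Lipschitz constant $2^{\mathrm{poly}}$ on $\|z-\boldsymbol\lambda\|_\infty\le1$.

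The roots of the characteristic polynomial can be approximated to polynomially many bits in polynomial time. We may thus replace $\boldsymbol\lambda$ by \emph{distinct} Gaussian rationals $z_j$ of polynomial length, changing $f$ by at most $\delta/2$. We keep $z_0=0$, real eigenvalues real, and conjugate pairs conjugate. Lagrange's formula now gives $E(t,z)=\sum_je^{z_jt}\prod_{l\ne j}(\tilde A-z_lI_{n+1})/(z_j-z_l)$. Combining conjugate terms and rounding amplitudes, frequencies and phases yields \eqref{eq:F}. Polynomially many bits suffice for the error bound and for the stated inequalities.
\end{proof}

If $m=1$, we add a term whose parameters are all zero. Put $\tau:=\delta/(100m)$ and choose a polynomially bounded integer $\mu\ge1$ with $a_je^{-\mu}\le\tau$ for all $j\ge1$. Let $T_j:=\min\{1,\mu/|\sigma_j|\}$ if $\sigma_j<0$, and $T_j:=1$ otherwise. Then $|\sigma_j|T_j$ is polynomial. If $T_j<1$, the amplitude $a_je^{\sigma_jt}$ is at most $\tau$ on $[T_j,1]$. The points $T_j$ split $[0,1]$ into at most $m+1$ closed intervals $I$, which we call \emph{stages}.

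We set $r:=3$ for the first stage of a critical instance, where $m=3$. We set $r:=2$ for every other stage. On each stage $I$, the terms can be numbered so that, for every $j>r$,
\begin{equation}\label{eq:slow}
a_je^{\sigma_jt}\le\tau\ \text{ on }I\qquad\text{or}\qquad(|\sigma_j|+|\nu_j|)\max I\ \text{ is polynomial}.
\end{equation}
For non-critical instances, this follows from $\omega_3\le N$. For the later stages of a critical instance, it holds because one of the three amplitudes is at most $\tau$. For $k\in\R^r$, define
\[
\theta_j:=\nu_jt+\phi_j-k_j\quad(j\le r),\qquad
\mathcal D_I:=\{(t,k)\in I\times\R^r\mid |\theta_j|\le\tfrac12\text{ for all }j\le r\}.
\]
Let $H(t,k)$ arise from \eqref{eq:F} by substituting $\theta_j$ for $\nu_jt+\phi_j$ for $j\le r$. We call $(t,k)$ \emph{integral} if $k\in\Z^r$. At all such points, $H(t,k)=F(t)$.

\begin{lem}\label{lem:model}
For each stage $I$, one can compute in polynomial time rational polynomials $p_0,\dots,p_r,q$ with $p_1,\dots,p_r\ge\tau$ on $I$ and $7y^2\le q(y)\le20y^2$ for $|y|\le\frac12$, such that
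\[
P(t,k):=p_0(t)-\sum_{j=1}^rp_j(t)\,q(\theta_j)\qquad\text{satisfies}\qquad|P-H|\le\delta\ \text{ on }\mathcal D_I.
\]
\end{lem}

\begin{proof}
Approximate the terms with $j>r$ and the amplitudes with $j\le r$ to within $\tau$ on $I$. By \eqref{eq:slow} and the choice of $T_j$, either zero or a rounded Taylor polynomial of polynomial degree achieves this. Add $2\tau$ to the approximate amplitudes to obtain $p_1,\dots,p_r$. Let $p_0$ be the sum of $a_0$, of $p_1,\dots,p_r$ and of the approximate terms with $j>r$. Then $p_0-\sum_{j=1}^r p_j(1-\cos2\pi\theta_j)$ differs from $H$ by at most $3m\tau<\delta/2$. Finally, $8y^2\le1-\cos2\pi y\le2\pi^2y^2$ for $|y|\le\frac12$. Hence we can take for $q$ a rounded Taylor polynomial of $1-\cos2\pi y$ with error at most $2^{-\mathrm{poly}}y^2$.
\end{proof}

Fix a rational level $c$ of polynomial length. For an interval $J$ in a stage $I$, put
\[
W_J:=\{(t,k)\in\mathcal D_I\mid t\in J,\ P(t,k)\ge c\},\qquad\pr(t,k):=k.
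\]
The \emph{cells} of $I$ are the connected components of the sets
\begin{equation}\label{eq:cells}
\big\{t\in I\ \big|\ p_0(t)\ge c,\ \ 4^{l_j}p_j(t)\le p_0(t)-c+\delta\le4^{l_j+1}p_j(t)\text{ for }1\le j\le r\big\},\qquad l\in\Z^r.
\end{equation}
They are compact intervals, and the corresponding sets $W_J$ cover $W_I$. Wherever $p_0\ge c$, the ratios $(p_0-c+\delta)/p_j$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. So only polynomially many $l$ occur, and all cells can be computed in polynomial time.

\begin{lem}\label{lem:cell}
If $J$ is a cell and $\pr W_J$ is not $8w_0$-thin, then $F(t)\ge c-2\delta$ for some $t\in J$.
\end{lem}

\begin{proof}
Let $\rho_j:=\min\{2^{l_j},\frac12\}$, let $R:=\prod_{j\le r}[-\rho_j,\rho_j]$, and let $\Gamma$ be the segment $\{(\nu_jt+\phi_j)_{j\le r}\mid t\in J\}$. On $W_J$, we have $7p_j\theta_j^2\le p_0-c\le4^{l_j+1}p_j$, and so $|\theta_j|\le\rho_j$. Thus $\pr W_J\subset\Gamma+R$. The convex set $\Gamma+R/8$ contains a translate of $(\Gamma+R)/8$ and is therefore not $w_0$-thin. By Thm.~\ref{thm:flat}, there is an integral point $(t,k)$ with $t\in J$ and $|\theta_j|\le\rho_j/8$. At this point, $\sum_{j=1}^rp_jq(\theta_j)\le3\cdot\frac{20}{64}(p_0-c+\delta)$. Hence $P\ge c-\delta$ and $F(t)\ge c-2\delta$.
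\end{proof}

For $r=2$, Lem.~\ref{lem:cell} reduces the search to lines, where it can be carried out exactly. For $r=3$, it only reduces the search to planes. Over a plane, a level set could conceivably be a narrow curved tube, for which no flatness theorem holds. We show next that three terms cannot produce such tubes. The argument is by compactness, so we have to study limits of exponential sums.

\begin{defn}
An \emph{$r$-term sum} on a finite-dimensional real vector space is a function $b_0+\sum_{j=1}^r\re(b_je^{\ell_j})$ with $b_0\in\R$, $b_j\in\C$ and real-linear, complex-valued \emph{exponents} $\ell_j$. An \emph{$r$-term limit} is a real analytic function $G$ that is a locally uniform limit, with all derivatives, of $r$-term sums. We put $\K(G):=\{v\mid\partial_vG\equiv0\}$ and denote the codimension of this space by $d(G)$. A set is \emph{locally affine} if, near each of its points, it coincides with an affine subspace.
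\end{defn}

\begin{lem}\label{lem:compact}
Consider a sequence of $3$-term sums that is uniformly bounded on $\Ball_1$ and whose exponents have bounded norms. Then a subsequence converges locally uniformly, with all derivatives, to a real analytic function.
\end{lem}

\begin{proof}
For a member $G$ and a unit vector $v$, the function $y(s)=G(sv)$ solves a monic linear differential equation of order $7$ with bounded constant coefficients. The quantity $\max_{[-1,1]}|y|$ is continuous in the coefficients and the initial values, and it is positive for nonzero initial values. By compactness and homogeneity, $y(0),\dots,y^{(6)}(0)$ are uniformly bounded. The equation then gives $|\partial_v^lG(0)|\le C_0^{\,l+1}$ for all $l$, with a uniform constant $C_0$. By polarization, the same holds for all partial derivatives of order $l$, with a larger constant. The complex extensions are thus locally uniformly bounded, and Montel's theorem applies.
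\end{proof}

The next proof uses the signature of a Hankel form, a device that goes back to Hermite's method for counting real roots.

\begin{lem}\label{lem:index}
Let $G$ be an $r$-term limit that is nonnegative on an open set $\Omega$. If $d(G)\le1$ or $d(G)\ge r$, then the zero set of $G$ in $\Omega$ is locally affine.
\end{lem}

\begin{proof}
The case $d(G)\le1$ concerns an analytic function of one variable and is clear. Let $d:=d(G)\ge r$. Move a given zero to the origin and restrict $G$ to a complement of $\K(G)$. We may then assume that the space is $\R^d$ and that $\K(G)=\{0\}$. We have $\nabla G(0)=0$, and the Hessian at $0$ is positive semidefinite. Let $\mathcal N$ be its kernel.

Suppose that $G$ vanishes on $\mathcal N$. Near $0$, the points of $\mathcal N$ are then minimizers, and $G$ is strictly convex in the directions of $\mathcal N^\perp$. So the zero set coincides with $\mathcal N$ near $0$, as required.

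We show that the other case is impossible. Choose $y\in\mathcal N$ such that $s\mapsto G(sy)$ has the least order of vanishing at $0$. This order is an even number $2l\ge4$. On the space of real constant-coefficient differential operators without constant term, define
\[
\langle D,D'\rangle:=(DD'G)(0).
\]
For an $r$-term sum in place of $G$, we have $\langle D,D\rangle=\sum_j\re\big(b_jD(\ell_j)^2\big)$, where $De^{\ell}=D(\ell)e^{\ell}$. This is nonpositive whenever the $r$ real-linear equations $\re(\sqrt{b_j}\,D(\ell_j))=0$ hold. Hence the form is not positive definite on any subspace of dimension $r+1$. Since positive definiteness is an open condition, the same is true for $G$.

Let $\mathcal M$ be the span of $\partial_y^2$ and all $\partial_v$, which has dimension $d+1$. Writing subscripts for derivatives at $0$, and using $y\in\mathcal N$ and $G_{yyy}=0$, we find for small $s$ that
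\[
0\le G\big(sy+\tfrac16s^2v\big)=\frac{s^4}{24}\Big(G_{yyyy}+2G_{yyv}+\tfrac13G_{vv}\Big)+O(s^5).
\]
Consequently,
\begin{equation}\label{eq:psd}
\langle\partial_y^2+\partial_v,\partial_y^2+\partial_v\rangle=G_{yyyy}+2G_{yyv}+G_{vv}\ge\tfrac23G_{vv}\ge0.
\end{equation}
Together with $\langle\partial_v,\partial_v\rangle=G_{vv}$, this shows that the form is positive semidefinite on $\mathcal M$.

Next, let $D\in\mathcal M$ be orthogonal to all operators. All derivatives of $DG$ vanish at $0$, and so does $DG$ itself because $\nabla G(0)=0$ and $G_{yy}=0$. Thus $DG\equiv0$. If $D=\partial_v$, then $v=0$. Otherwise we may scale to $D=\partial_y^2+\partial_v$, and \eqref{eq:psd} gives $v\in\mathcal N$. But then $(-\partial_v)^lG(0)=\partial_y^{2l}G(0)\ne0$, contrary to the choice of $y$. Hence $D=0$.

For a basis $D_0,\dots,D_d$ of $\mathcal M$, the functionals $\langle D_i,\cdot\rangle$ are therefore linearly independent. Choose operators $D_j'$ such that $(\langle D_i,D_j'\rangle)_{i,j}=I_{d+1}$. The Gram matrix of the operators $D_i+sD_i'$ is a positive semidefinite matrix plus $2sI_{d+1}+O(s^2)$. It is positive definite for small $s>0$, which is impossible since $d+1>r$.
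\end{proof}

\begin{lem}\label{lem:trig}
Let $G\ge0$ be a $3$-term limit on $\R^2$ with $d(G)=2$, whose approximating sums have purely imaginary exponents. Then its zero set $Z$ is locally affine.
\end{lem}

\begin{proof}
Let $\mathcal O$ be the span of all partial derivatives of $G$ of odd order. For an approximating sum, these derivatives are real combinations of the three functions $\Imag(b_je^{\ell_j})$. Linear independence is an open condition, so $\dim\mathcal O\le3$. The two first derivatives of $G$ are independent and vanish on $Z$. Hence the third-derivative tensors $\nabla^3G(p)$, $p\in Z$, are multiples of one symmetric trilinear form $T$.

Let $p\in Z$ have nonzero Hessian, say $\partial_v^2G(p)>0$. The zeros near $p$ lie on the analytic arc $\{\partial_vG=0\}$. So either $p$ is isolated in $Z$, or $Z$ coincides with this arc near $p$. In the second case, let $\chi$ be a unit-speed parametrization. Differentiating $\nabla G(\chi)=0$ twice gives
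\[
\nabla^2G\,\chi'=0,\qquad\nabla^3G[\chi',\chi',\cdot]+\nabla^2G\,\chi''=0.
\]
Suppose that $\chi''\ne0$ on a subarc. Since $\chi''\perp\chi'$ and the Hessian has rank one, we get $\nabla^3G\ne0$ and $\nabla^3G[\chi',\chi',\chi']=0$ there. The nonzero binary cubic form $T$ then vanishes in infinitely many directions, which is absurd. So the arc is straight.

Now let $p\in Z$ have zero Hessian, so that $G$ vanishes at $p$ to some order $l\ge4$. Some third derivative vanishes to order exactly $l-3$. Together with the first derivatives, it spans $\mathcal O$. Hence all of $\mathcal O$ vanishes at $p$, and $G$ is even about $p$. Two such points $p,p'$ give $G$ the period $2(p-p')$. As $\K(G)=\{0\}$, there are no arbitrarily short periods, so such points are isolated from one another.

Near $p$, the planar analytic set $Z$ consists of $p$ and finitely many arcs ending at $p$. These arcs are straight by the above, and they extend to lines in $Z$ by analyticity. It remains to exclude two distinct lines. If we take them as coordinate axes, the leading form of $G$ at $p$ is divisible by $y_1y_2$. Let $y_1^ay_2^b$ be its monomial with the largest $a$. Since $a,b\ge1$ and $a+b\ge4$, at least two of the operators $\partial_1^i\partial_2^{3-i}$ do not annihilate this monomial. They yield third derivatives of $G$ whose leading forms have degree $l-3$ and different degrees in $y_1$. With the first derivatives, this gives $\dim\mathcal O\ge4$, a contradiction.
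\end{proof}

\begin{prop}\label{prop:fat}
There is an absolute constant $\eta>0$ with the following property. Let $t$ be a nonconstant affine function on $\R^3$, and let $V$ be the kernel of its linear part. Let $G$ be a $3$-term sum whose exponents $\ell_j$ are purely imaginary on $V$ and have no common zero in $V\setminus\{0\}$. Let $C$ be a compact connected set with nonempty interior such that $G\le0$ on $C$ and $\operatorname{diam}\ell_j(C)\le8$ for all $j$. Then the set
\[
\{p\in\R^3\mid G(p)\le0,\ t(p)\in t(C)^{(6)}\}
\]
contains a translate of $\eta\conv C$.
\end{prop}

\begin{proof}
By John's ellipsoid theorem \cite{John}, there are affine coordinates with $\Ball_{1/3}\subset\conv C\subset\Ball_1$. After a rotation, $V$ is a fixed plane. In these coordinates $\|\ell_j\|\le12$, and $t$ maps the slab $\Sigma:=\{p\mid\operatorname{dist}(p,V)<2\}$ into $t(C)^{(6)}$. It suffices to find a ball of radius $\eta$ in $\Sigma\cap\{G\le0\}$.

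Suppose that no $\eta$ works. Then there are $G_i$ and $C_i$, normalized in this way, such that $\Sigma\cap\{G_i\le0\}$ contains no ball of radius $1/i$. Clearly $G_i\not\equiv0$, so we may assume $\max_{\Ball_1}|G_i|=1$. Denote the exponents of $G_i$ by $\ell_{ij}$, and put
\[
U_i:=\big\{v\in V\ \big|\ |\ell_{ij}(v)|\le1\text{ for all }j,\ \ |G_i(p+sv)|\le2\text{ for all }p\in\Ball_1,\ |s|\le1\big\}.
\]
This set contains $0$. It is compact because the exponents have no common zero in $V\setminus\{0\}$. Let $v_i$ be a longest vector in $U_i$, and define $3$-term sums on $\R^4$ by
\[
\hat G_i(p,s):=G_i(p+sv_i).
\]
Their exponents $\hat\ell_{ij}$ have bounded norms and are purely imaginary on $\hat V:=V\times\R$. By Lem.~\ref{lem:compact}, we may pass to a subsequence along which $\hat G_i\to\hat G$, $\hat\ell_{ij}\to\hat\ell_j$, and $C_i\to C_\infty$ in the Hausdorff metric. The set $C_\infty\subset\Ball_1$ is connected, its convex hull contains $\Ball_{1/3}$, and $\max_{\Ball_1}|\hat G(\cdot,0)|=1$.

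We have $\hat G\ge0$ on $\Omega:=\Sigma\times\R$. Otherwise, for some $s$ and all large $i$, the function $\hat G_i(\cdot,s)$ would be negative on a fixed ball in $\Sigma$. Then $G_i$ would be negative on the translate of this ball by $sv_i$, which also lies in $\Sigma$. It follows that $\hat G$ vanishes on $C_\infty\times\{0\}$. We deduce that
\begin{equation}\label{eq:notaffine}
\text{the zero set of $\hat G$ in $\Omega$ is not locally affine.}
\end{equation}
Indeed, the local affine subspace would otherwise be constant along the connected set $C_\infty\times\{0\}$, and so it would contain $\R^3\times\{0\}$. By analyticity, this would force $\hat G(\cdot,0)\equiv0$.

By \eqref{eq:notaffine} and Lem.~\ref{lem:index}, we have $d(\hat G)=2$. Thus $\K:=\K(\hat G)$ is a plane in $\R^4$. We obtain a contradiction in each of three cases.

\emph{Case 1: $\K\not\subset\hat V$.} Then $\hat V$ contains a plane $Y$ complementary to $\K$. Since $Y\subset\Omega$, Lem.~\ref{lem:trig} applies to $\hat G|_Y$. The zero set of $\hat G$ is the sum of $\K$ and the zero set of $\hat G|_Y$. This contradicts \eqref{eq:notaffine}.

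\emph{Case 2: $\K\subset\hat V$, and $\hat\ell_j(v)\ne0$ for some $j$ and some $v\in\K$.} For large $i$, the operator $1-\hat\ell_{ij}(v)^{-2}\partial_v^2$ is well defined and has real coefficients. It annihilates the $j$-th term of $\hat G_i$, and so it maps $\hat G_i$ to a $2$-term sum. These sums converge to $\hat G$, because $\partial_v\hat G\equiv0$. Now Lem.~\ref{lem:index} with $r=2$ contradicts \eqref{eq:notaffine}.

\emph{Case 3: $\K\subset\hat V$, and all $\hat\ell_j$ vanish on $\K$.} Fix $(u,a)\in\K$. Then $\ell_{ij}(u+av_i)\to0$, and
\[
G_i\big(p+s(u+av_i)\big)=\hat G_i(p+su,sa)\longrightarrow\hat G(p,0)
\]
uniformly for $p\in\Ball_1$ and $|s|\le1$. Therefore
\begin{equation}\label{eq:inU}
u+av_i\in U_i\quad\text{for all large }i.
\end{equation}
The planes $\K$ and $V\times\{0\}$ lie in the three-dimensional space $\hat V$, so they share a line. Applying \eqref{eq:inU} to the points of this line shows that $\|v_i\|\to\infty$. The two planes are distinct. Otherwise, $\hat G(\cdot,0)$ would be a nonzero analytic function of the coordinate normal to $V$, vanishing on the interval onto which $C_\infty$ projects. Hence $(u,2)\in\K$ for some $u\in V$. For large $i$, the vector $u+2v_i$ lies in $U_i$ and is longer than $v_i$, which contradicts the choice of $v_i$.
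\end{proof}

Fix an integer $w_1\ge w_0/\eta$. To apply Prop.~\ref{prop:fat}, we have to stay away from the ends of the sampling period. Choose a positive rational $\zeta<\min\{\frac12,T_1,\dots,T_m\}$ of polynomial length with $\zeta\max_{[0,1]}|F'|\le\delta$. If $I$ is a stage with $r=3$, we split $I\cap[\zeta,1-\zeta]$ into closed rational intervals $J$ of positive length $|J|$, called \emph{windows}, such that
\begin{equation}\label{eq:window}
J^{(7)}\subset[0,1]\qquad\text{and}\qquad|\sigma_j|\,|J|\le1\quad(j=1,2,3).
\end{equation}
A mesh that is graded geometrically towards $0$ and $1$ meets the first condition with $O(\log(1/\zeta))$ intervals. Since $I$ is the first stage, each $|\sigma_j|\,|I|$ is polynomial. So polynomially many further cuts achieve the second condition.

\begin{alg}\label{alg:test}
Comparison of $f^\ast$ with a level $c$.
\begin{enumerate}
\item \textbf{for each} stage $I$, perform the following steps.
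\begin{enumerate}
\item \textbf{for each} cell $J$ of $I$: \textbf{if} $\pr W_J$ is not $8w_0$-thin, \textbf{return} ``reached''. Otherwise, list at most $8w_0+1$ hyperplanes that cover its integer points. These are lines if $r=2$ and planes if $r=3$.
\item \textbf{if} $r=3$, then \textbf{for each} listed plane $\Pi$, each window $J$ and each connected component $C$ of $W_J\cap(\R\times\Pi)$: \textbf{if} $\pr C$ is not $w_1$-thin in $\Pi$, \textbf{return} ``reached''. Otherwise, list at most $w_1+1$ lines that cover its integer points.
\item \textbf{if} a listed line contains an integer point of $\pr W_I$, \textbf{return} ``reached''.
\end{enumerate}
\item \textbf{return} ``not reached''.
\end{enumerate}
\end{alg}

Branching along thin directions is Lenstra's method \cite{Lenstra}, which was extended to convex semialgebraic sets in \cite{KP}. Covers by simple convex pieces have also been used for non-convex integer quadratic programming \cite{AH}. The additional ingredients here are Lem.~\ref{lem:cell} and, above all, Prop.~\ref{prop:fat}. They justify the answer ``reached'' for the non-convex sets in steps 1(a) and 1(b).

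\begin{thm}\label{thm:main}
An $\epsilon$-optimal solution to \eqref{eq:OP} can be computed deterministically with $(L+g+\omega_3)^{O(1)}$ bit operations. For $n\le6$, it can be computed with $(L+g)^{O(1)}$ bit operations.
\end{thm}

\begin{proof}
Algorithm~\ref{alg:test} treats polynomially many sets. Each is defined by a formula of polynomial length with a bounded number of variables. By Thm.~\ref{thm:tools} and the two tests that follow it, the algorithm runs in polynomial time. We claim that
\begin{equation}\label{eq:answers}
\text{``reached''}\ \Longrightarrow\ f^\ast\ge c-3\delta,\qquad
\text{``not reached''}\ \Longrightarrow\ f^\ast\le c+3\delta.
\end{equation}

For the first implication, it suffices to find $t\in[0,1]$ with $F(t)\ge c-2\delta$. This is provided by Lem.~\ref{lem:cell} in step 1(a) and by Lem.~\ref{lem:model} in step 1(c). Consider step 1(b), where $m=r=3$. After a choice of origin in the three-dimensional affine space $\R\times\Pi$, the function $G:=c-2\delta-H$ is a $3$-term sum. Its exponents $\ell_j$ are the linear parts of $\sigma_jt+2\pi\im\theta_j$. On directions $(0,k)$ they equal $-2\pi\im k_j$, so they are purely imaginary there and vanish simultaneously only for $k=0$.

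The set $C$ is compact and connected. On it we have $G\le-\delta$, and $\operatorname{diam}\ell_j(C)\le1+2\pi<8$ by \eqref{eq:window} and $|\theta_j|\le\frac12$. A sufficiently small closed neighborhood $C'$ of $C$ in $\R\times\Pi$ therefore satisfies the hypotheses of Prop.~\ref{prop:fat}, with $t(C')^{(6)}\subset J^{(7)}\subset[0,1]$. We obtain a translate of $\eta\conv C'$ in $[0,1]\times\Pi$ on which $H\ge c-2\delta$. Its projection to $\Pi$ is compact and convex, and it is not $w_0$-thin because $\eta w_1\ge w_0$. By Thm.~\ref{thm:flat}, the translate contains an integral point $(t,k)$. There, $F(t)=H(t,k)\ge c-2\delta$.

Now let the answer be ``not reached''. Suppose that some $W_I$ contains an integral point $(t,k)$ with $t\in[\zeta,1-\zeta]$. Then $t$ lies in a cell, so $k$ lies on a hyperplane listed in step 1(a). If $r=3$, then $(t,k)$ also belongs to one of the components in step 1(b). In either case $k$ lies on a listed line, and step 1(c) would have answered ``reached''. So there is no such point. For every $t\in I$, however, $\mathcal D_I$ contains an integral point $(t,k)$. It follows that $F<c+\delta$ on $[\zeta,1-\zeta]$. Thus $F<c+2\delta$ on $[0,1]$, which proves \eqref{eq:answers}.

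Finally, start with integers $c_-\le-\max_{[0,1]}|F|$ and $c_+\ge\max_{[0,1]}|F|$ of polynomial length. Run Alg.~\ref{alg:test} at the midpoint $c$. Replace $c_-$ by $c$ if the answer is ``reached'', and replace $c_+$ by $c$ otherwise. By \eqref{eq:answers}, this preserves $c_--3\delta\le f^\ast\le c_++3\delta$. After polynomially many steps, $c_+-c_-\le\delta$. Then $\overline f^\ast:=c_++3\delta$ satisfies $0\le\overline f^\ast-f^\ast\le7\delta=\epsilon$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example illustrates the scope of Thm.~\ref{thm:main}. The other two mark its limits.

\begin{exmp}
Let no eigenvalue of $A$ have positive real part, and let all eigenvalues except two conjugate pairs lie in a fixed sector $|\Imag\lambda|\le C_0|\re\lambda|$. A discretized diffusion process in series with two undamped resonators is of this type. Here $g=0$ and $\omega_3\le C_0$, so \eqref{eq:OP} is solved in time polynomial in $L$. This holds although $n$ is unrestricted, and although the decay rates and both resonance frequencies may be exponentially large.
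\end{exmp}

\begin{exmp}
For $\dot x=gx$ with $x_0=h=\Delta t=1$ and a positive integer $g$, we have $f^\ast=e^g$. Writing down an $\epsilon$-optimal solution takes at least $g$ bits. Hence $g$ cannot be omitted from Thm.~\ref{thm:main}.
\end{exmp}

The last example encodes Thm.~\ref{thm:MA}. That theorem is known to make the minimization of the quartic $(\xi^2-\alpha-\beta y)^2$ over the integer points of a rectangle NP-hard; see \cite{DHKW}. We imitate the curved valley of this quartic with seven states.

\begin{exmp}\label{ex:hard}
Let $(\alpha,\beta,\gamma)$ be an instance of the problem in Thm.~\ref{thm:MA}. If $\beta$ divides $\alpha$, then $\xi=0$ is a solution. We exclude this case and shift $\alpha$ by a multiple of $\beta$, so that $-\beta<\alpha<0$. For a large absolute integer constant $M_0$, put
\[
\Lambda:=\beta+\gamma+1,\quad M:=M_0\Lambda^{10},\quad\kappa:=\sqrt{\frac{2\pi}{\beta M}},\quad\Delta t:=\gamma+\tfrac12,\quad b_\pm:=1\pm\tfrac1{\sqrt2}.
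\]
With $\lambda:=(1-\sqrt2)\kappa+\im(2\pi-\kappa)$, consider the system
\begin{align*}
\dot z_1&=\lambda z_1+\kappa z_2,&z_1(0)&=e^{\im\kappa^2\alpha},\\
\dot z_2&=\lambda z_2,&z_2(0)&=(1+\im)e^{\im\kappa^2\alpha},\\
\dot z_3&=(-\sqrt2\,\kappa+2\pi\im M)\,z_3,&z_3(0)&=1,\\
\dot z_4&=-2\sqrt2\,\kappa\,z_4,&z_4(0)&=-b_-
\end{align*}
on $\C^3\times\R\cong\R^7$, with $u_0=0$ and output $f=\re z_1+\re z_3+z_4$. Its system matrix is Hurwitz.
\end{exmp}

\begin{thm}\label{thm:hard}
For every fixed $n\ge7$, computing an $\epsilon$-optimal solution to \eqref{eq:OP} is NP-hard, even for Hurwitz $A$ and $u_0=0$. It is also NP-hard to decide whether such a system leaves a given polytope $\X$ during $[0,\Delta t]$, given that $x(0),x(\Delta t)\in\X$.
\end{thm}

\begin{proof}
Decoupled stable states can be added, so let $n=7$ and consider Exmp.~\ref{ex:hard}. Throughout, $o(\cdot)$ refers to $M_0\to\infty$, uniformly in the instance and in $t\in[0,\Delta t]$. Put $s:=\kappa t\le\kappa\Lambda$. Since $\kappa\Lambda^5\le\sqrt{2\pi/M_0}$, we have $s=o(1)$, $s^3=o(\kappa^2)$ and $s^5=o(\kappa^4)$.

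The construction rests on the identity
\begin{equation}\label{eq:flat}
|1+(1+\im)s|+e^{-s}=b_+e^{(\sqrt2-1)s}+b_-e^{-(\sqrt2+1)s}+O(s^5).
\end{equation}
To verify it, note that $|1+(1+\im)s|=1+s+\frac12s^2-\frac12s^3+\frac38s^4+O(s^5)$. So the derivatives of orders $0,\dots,4$ of the left side at $0$ are $2,0,2,-4,10$. The sum of the two exponentials on the right solves $y''=-2y'+y$ with $y(0)=2$ and $y'(0)=0$, and hence has the same five derivatives.

Now $z_1(t)=(1+(1+\im)s)\,e^{\lambda t+\im\kappa^2\alpha}$. Multiplying \eqref{eq:flat} by $e^{(1-\sqrt2)s}$ gives $|z_1|+|z_3|+z_4=b_++o(\kappa^4)$. Moreover, $\arg(1+(1+\im)s)=s-s^2+O(s^3)$, so that
\[
\arg z_1\equiv2\pi\psi(t)+o(\kappa^2)\pmod{2\pi},\qquad\psi(t):=t-\frac{t^2-\alpha}{\beta M}.
\]
Altogether,
\begin{equation}\label{eq:loss}
b_+-f(t)=|z_1|\big(1-\cos(2\pi\psi(t)+o(\kappa^2))\big)+|z_3|\big(1-\cos2\pi Mt\big)+o(\kappa^4),
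\end{equation}
where $|z_1|$ and $|z_3|$ are both $1+o(1)$.

Suppose that $\xi\in[0,\gamma]$ solves the congruence. Then $y:=(\xi^2-\alpha)/\beta$ is an integer in $[0,\Lambda^2]$, and $t:=\xi+y/M$ lies in $[0,\Delta t]$. We have $Mt\in\Z$ and $2\pi(\psi(t)-\xi)=-\kappa^2(t^2-\xi^2)=o(\kappa^2)$. By \eqref{eq:loss},
\begin{equation}\label{eq:yes}
f^\ast\ge b_+-o(\kappa^4).
\end{equation}

Conversely, suppose that $t\in[0,\Delta t]$ satisfies
\begin{equation}\label{eq:near}
\psi(t)=\xi+e_1,\qquad Mt=k+e_2,\qquad\xi,k\in\Z,\qquad|e_1|,|e_2|\le\frac1{4\beta M}.
\end{equation}
Then $|t-\xi|\le2\Lambda^2/M$. Hence $0\le\xi\le\gamma$ and $t^2-\xi^2=o(1)$. The integer
\[
\beta(k-M\xi)-(\xi^2-\alpha)=\beta Me_1-\beta e_2+t^2-\xi^2
\]
has modulus less than one. It is therefore zero, and $\xi$ solves the congruence. If \eqref{eq:near} fails at $t$, then $2\pi\psi(t)$ or $2\pi Mt$ has distance at least $\kappa^2/4$ from $2\pi\Z$. In that case, \eqref{eq:loss} gives
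\begin{equation}\label{eq:no}
f(t)\le b_+-\kappa^4/32+o(\kappa^4).
\end{equation}
In particular, \eqref{eq:no} holds on all of $[0,\Delta t]$ if the instance has no solution.

Round the coefficients and initial values of the four equations to $O(\log M)$ bits. With a sufficiently large implied constant, the matrix remains Hurwitz, and the explicit solutions change by $o(\kappa^4)$ on $[0,\Delta t]$. Choose rationals $c=b_+-\kappa^4/64+o(\kappa^4)$ and $\epsilon\in[\kappa^4/200,\kappa^4/100]$ with $O(\log M)$ bits. Now fix $M_0$ sufficiently large. All data can be computed in time polynomial in the length of $(\alpha,\beta,\gamma)$. By \eqref{eq:yes} and \eqref{eq:no}, an $\epsilon$-optimal solution exceeds $c$ if and only if the instance has a solution.

For the second assertion, take $\X:=\{x\mid h^Tx/c\le1,\ \|x\|_\infty\le2\}$, where $h^Tx$ is the output above. The trajectory never reaches the box constraints. Condition \eqref{eq:near} fails at $t=0$, because $0$ does not solve the congruence, and it fails at the half-integer $t=\Delta t$. Thus $x(0),x(\Delta t)\in\X$, while the trajectory leaves $\X$ exactly when the instance has a solution.
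\end{proof}

\section{Conclusion}\label{sec:concl}

We strengthened the finite termination guarantee of \cite{SD} to a bound on the bit complexity of \eqref{eq:OP}. The accuracy, the stiffness and the two largest oscillation counts enter this bound only through the length of the input. For stable systems, the problem is solvable in polynomial time with up to six states and is NP-hard from seven states on.

These are statements about worst-case complexity, and we do not claim that Alg.~\ref{alg:test} is faster than branch and bound on typical plants. The constant $w_1$, which is needed only for six states without a real eigenvalue, comes from a compactness argument, and we have not computed it. The hard instances use exponentially small tolerances, so they do not exclude efficient methods for coarse accuracy. Finally, the borderline case $f^\ast=1$ is not decided by our method.

\end{document}
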